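# NESTED EM ALGORITHMS: FINITE-ITERATION RATES AND GEOMETRIC CYCLE COUNTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The nested EM algorithm runs several cheap EM cycles for each expensive E-step. Near an interior mode, its asymptotic rate is known to improve with the number $K$ of cycles. Assuming exact E- and M-steps, this paper quantifies the improvement for any number of levels and from the first iteration. When cycle counts are geometrically distributed, the missing information at each level is in effect divided by the mean number of times its E-step is run. We prove this in expectation for two classes of models. For smooth models we obtain a stationarity bound, and a linear rate under a Polyak–Łojasiewicz inequality. For models whose unit-level complete-data likelihoods are concave, such as mixtures with known components, we obtain sharp global bounds. With fixed counts, the same law gives the asymptotic speed at a nondegenerate interior mode to within a factor of two. Globally, the geometric distribution cannot be replaced. In two-level mixtures, independent identically distributed counts with finite mean retain the $O(1/t)$ guarantee of EM, up to a constant, if and only if they are geometric. Moreover, every fixed $K\ge7$ can converge to a boundary point that does not maximize a strictly concave loglikelihood.

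*Key words and phrases:* Data augmentation, EM algorithm, geometric distribution, Kullback–Leibler divergence, missing information, mixture models, rate of convergence.

## 1. Introduction

The EM algorithm (Dempster, Laird and Rubin (1977)) climbs a likelihood by repeatedly maximizing an expected complete-data loglikelihood. It is stable, but slow when much information is missing. If the latent variables come in layers, the expectation over one layer may cost far more than the expectation over the next. The nested EM algorithm of van Dyk (2000) therefore freezes the expensive expectation while $K$ cheap cycles are run. Versions of it are used in emission tomography (Wang and Qi (2010)) and latent class regression (Durante, Canale and Rigon (2019)).

Van Dyk proved that the algorithm is monotone and, under regularity conditions, has critical limit points. He derived its matrix rate at an interior mode and showed, in his Theorem 4, that the rate improves with $K$. These results concern two levels of augmentation, and they do not bound the error after a given number of iterations.

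Such bounds exist for ordinary EM. The inequalities of Csiszár and Tusnády (1984) give an $O(1/t)$ bound for mixing weights; see also Aubin-Frankowski, Korba and Léger (2022). Kunstner, Kumar and Schmidt (2021) treat exponential families, and Caprio and Johansen (2024) use a logarithmic Sobolev inequality. None of these describes the gain from inner cycles. Gradient sliding (Lan (2016), Kovalev et al. (2022)) does separate expensive from cheap steps, and its accelerated forms depend on condition numbers more favorably than EM does. However, it relies on convexity and smoothness in a fixed norm, and on averaging or extrapolation. The algorithms studied here use only E-steps and M-steps, and never decrease the likelihood from one iteration to the next.

Our main result is that nesting obeys a simple law at every iteration, provided the number of cycles is geometric. For example, consider a two-level mixture with known components. Let $\Delta_1$ and $\Delta_2$ be the initial Kullback–Leibler divergences from the optimum in the outer and inner latent variables. If the number of cycles has mean $\bar K$, then

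$$
\mathrm E\{\max\ell-\ell(\theta^{(t)})\}\le\frac{\Delta_1+\Delta_2/\bar K}{t}\qquad(t\ge1),\tag{1.1}
$$

even when the maximizer is on the boundary or is not unique. The case $\bar K=1$ is the classical bound. We also show that geometric counts are necessary: for any other distribution with finite mean, including every fixed $K\ge2$, no constant multiple of even the classical bound holds for all such mixtures.

Several of our tools are borrowed. We use the free energy of Neal and Hinton (1998). Geometric inner loops were exploited in variance-reduced gradient methods by Lei and Jordan (2017) and by Kovalev, Horváth and Richtárik (2020), and our potential function is modeled on the latter work. Bounding the gradient of a randomly refreshed surrogate error by its value follows Mairal (2015). The new elements are the level-by-level law, its sharpness, and the characterization of the counts for which a global bound survives.

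Section 2 defines the algorithm with $m$ levels and proves the convergence theorems. Section 3 addresses the distribution and the mean of the counts. Two examples are given in Section 4, and Section 5 lists what remains open.

## 2. EM Algorithms with Several Levels of Nesting

### 2.1. Review of the nested EM algorithm

Let $Y_0=Y_{\rm obs}$, and let $Y_1,\dots,Y_m$ be data augmentations with $Y_{j-1}=\mathcal M_j(Y_j)$. Write $\ell(\theta\mid Y_j)$ for the log posterior given $Y_j$, and $\ell(\theta)=\ell(\theta\mid Y_0)$. Up to terms free of $\theta\in\Theta\subset\mathbb R^d$,

$$
\ell(\theta\mid Y_m)=\ell(\theta)+\sum_{j=1}^m\log p(Y_j\mid Y_{j-1},\theta).
$$

We assume $\ell^*=\sup\ell<\infty$, and call $\delta(\theta)=\ell^*-\ell(\theta)$ the deficit.

At an interior mode $\theta^*$, put $I_j=-\mathrm E\{\nabla^2\ell(\theta^*\mid Y_j)\mid Y_0,\theta^*\}$. Then $I_0\preceq I_1\preceq\dots\preceq I_m$ in the positive semidefinite order. For $m=2$, the matrix rate in van Dyk (2000, Theorem 3) can be written

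$$
DM=I-I_0\{I-(I-I_2^{-1}I_1)^K\}I_1^{-1}.\tag{2.1}
$$

His Theorem 4 states that the spectral radius $\rho(DM)$ decreases with $K$.

### 2.2. The algorithm with $m$ levels

Each level keeps an *anchor* $\phi_j$, the parameter value at which its E-step was last computed. For $\phi=(\phi_1,\dots,\phi_m)$, let $\mathrm E_\phi$ denote expectation under $q_\phi=\prod_jp(Y_j\mid Y_{j-1},\phi_j)$. Define

$$
h_j(\theta\mid\phi)=\mathrm E_\phi\log\frac{p(Y_j\mid Y_{j-1},\phi_j)}{p(Y_j\mid Y_{j-1},\theta)},\qquad
F(\theta\mid\phi)=\ell(\theta)-\sum_{j=1}^mh_j(\theta\mid\phi).
$$

The function $h_j$ is nonnegative, vanishes when $\theta=\phi_j$, and involves only the anchors $\phi_1,\dots,\phi_j$. Up to a term free of $\theta$, $F(\theta\mid\phi)$ equals $\mathrm E_\phi\,\ell(\theta\mid Y_m)$. One iteration is a cycle of level 1, in the following recursive sense.

**Cycle of level $j$, from the current value $\theta$:**

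**E-step:** Set $\phi_j=\theta$.

**M-step:** If $j=m$, replace $\theta$ by a maximizer of $F(\cdot\mid\phi)$. If $j<m$, run $K_j$ cycles of level $j+1$ in succession.

For $m=2$ this is van Dyk's algorithm. Throughout, the steps are exact, the maxima are attained, and the expectations involved are finite.

The counts are *fixed* if each $K_j$ is a constant. They are *geometric* if every cycle of level $j<m$ draws its own independent $K_j$, with

$$
\Pr(K_j=k)=\bar K_j^{-1}(1-\bar K_j^{-1})^{k-1},\qquad k\ge1,
$$

for some real mean $\bar K_j\ge1$. In either case, the mean number of E-steps of level $j$ per iteration is

$$
N_1=1,\qquad N_j=\mathrm EK_1\cdots\mathrm EK_{j-1}.
$$

Ordinary EM is the case $N_1=\dots=N_m=1$.

To describe one iteration, set $\theta_0=\theta^{(t)}$ and $\phi^1=(\theta_0,\dots,\theta_0)$. Let $\theta_r$ maximize $F(\cdot\mid\phi^r)$, and let $S_r$ be the outermost level whose cycle ends with this $r$th maximization. Then

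$$
\phi_j^{r+1}=\theta_r\ \ (j\ge S_r),\qquad \phi_j^{r+1}=\phi_j^r\ \ (j<S_r).
$$

The iteration ends at $\tau=\min\{r:S_r=1\}$, with $\theta^{(t+1)}=\theta_\tau$. With geometric counts, lack of memory makes the $S_r$ independent, with $\Pr(S_r\le j)=N_j/N_m$. We write $\mathrm E_t$ for expectation given the first $t$ iterations.

### 2.3. Convergence with geometric and fixed counts

Suppose the counts are geometric, and let $X_r\ge0$ be a function of $S_1,\dots,S_{r-1}$. Then

$$
\mathrm E_t\sum_{r\le\tau}X_r1\{S_r\le j\}=N_j\,\mathrm E_tX_\tau.\tag{2.2}
$$

Indeed, $S_r$ is independent of $X_r1\{\tau\ge r\}$, so the left side equals $(N_j/N_m)\sum_r\mathrm E_tX_r1\{\tau\ge r\}$. For $j=1$ the left side is $\mathrm E_tX_\tau$, and (2.2) follows by comparing the two cases.

An iteration of ordinary EM gains at least $\sum_jh_j$. The first result shows that, in any model, nesting multiplies the $j$th term by $N_j$.

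**Theorem 1.** *For any counts, $\ell(\theta^{(t+1)})\ge\ell(\theta^{(t)})$, and all intermediate values lie in $\Theta_0=\{\theta:\ell(\theta)\ge\ell(\theta^{(0)})\}$. With geometric counts,*

$$
\mathrm E_t\,\ell(\theta^{(t+1)})-\ell(\theta^{(t)})\ge\mathrm E_t\sum_{j=1}^mN_j\,h_j(\theta_\tau\mid\phi^\tau).\tag{2.3}
$$

**Proof.** Maximization gives $F(\theta_r\mid\phi^r)\ge F(\theta_{r-1}\mid\phi^r)$. Resetting the anchors sets $h_j$ to zero for $j\ge S_r$ and leaves the other $h_j$ unchanged. Hence

$$
F(\theta_r\mid\phi^{r+1})-F(\theta_r\mid\phi^r)=\sum_jh_j(\theta_r\mid\phi^r)1\{S_r\le j\}\ge0.
$$

Thus $F$ never decreases. It starts at $\ell(\theta_0)$, ends at $\ell(\theta_\tau)$, and never exceeds $\ell$. This proves the first assertion. Summing over $r\le\tau$ and applying (2.2) to each $h_j$ gives (2.3). ∎

The next result converts (2.3) into rates. It uses the following bound on the missing information at each level.

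**Condition A.** The set $\Theta$ is open, and $\ell$ and the $h_j$ are differentiable in $\theta$. There are matrices $J_j\succeq0$ such that, for all $v$ and all $\theta,\phi_1,\dots,\phi_m\in\Theta_0$,

$$
\{v^\top\nabla h_j(\theta\mid\phi)\}^2\le2h_j(\theta\mid\phi)\,v^\top J_jv.
$$

The condition holds if $\Theta=\mathbb R^d$ and $\nabla^2h_j\preceq J_j$, because the quadratic $h_j+a\,v^\top\nabla h_j+a^2v^\top J_jv/2$ is then nonnegative for all $a$. It also holds with $J_j=cI$, for large $c$, if $\Theta_0$ is compact and the first two derivatives of $h_j$ are jointly continuous. To see this, expand $h_j\ge0$ at $\theta-\nabla h_j/c$, which lies in a fixed compact neighborhood of $\Theta_0$.

**Theorem 2.** *Suppose the counts are geometric and Condition A holds. Put $J=\sum_jJ_j/N_j$.*

(a) *If $J\succ0$, then*

$$
\sum_{t\ge1}\mathrm E\{\nabla\ell(\theta^{(t)})^\top J^{-1}\nabla\ell(\theta^{(t)})\}\le2\delta(\theta^{(0)}).
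$$

(b) *Suppose that, for some $\Lambda\succ0$, the Polyak–Łojasiewicz inequality $2\delta\le\nabla\ell^\top\Lambda^{-1}\nabla\ell$ holds on $\Theta_0$. Then, for every $t$,*

$$
\mathrm E\,\delta(\theta^{(t)})\le(1-1/\kappa)^t\,\delta(\theta^{(0)}),\qquad\kappa=1+\rho(\Lambda^{-1}J).
$$

**Proof.** Since $\theta_\tau$ maximizes $F(\cdot\mid\phi^\tau)$, the gradient $g=\nabla\ell(\theta_\tau)$ equals $\sum_j\nabla h_j(\theta_\tau\mid\phi^\tau)$. Condition A and the Cauchy–Schwarz inequality give

$$
(v^\top g)^2\le2\Big(\sum_jN_jh_j\Big)v^\top Jv.
$$

Taking $v=J^{-1}g$ yields $g^\top J^{-1}g\le2\sum_jN_jh_j$. Summing (2.3) over $t$ proves (a).

Taking $v=\Lambda^{-1}g$ and using $J\preceq(\kappa-1)\Lambda$ yields $\delta(\theta_\tau)\le(\kappa-1)\sum_jN_jh_j$. By (2.3),

$$
\mathrm E_t\delta(\theta^{(t+1)})\le(\kappa-1)\{\delta(\theta^{(t)})-\mathrm E_t\delta(\theta^{(t+1)})\},
$$

which proves (b). ∎

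In a regular model whose level sets shrink to a nondegenerate mode, a sufficiently close start allows $\Lambda=I_0-\epsilon I$ and $J_j=I_j-I_{j-1}+\epsilon I$. As $\epsilon\to0$, $\kappa$ tends to

$$
\kappa^*=\rho(I_0^{-1}H),\qquad H=I_0+\sum_{j=1}^m\frac{I_j-I_{j-1}}{N_j}.\tag{2.4}
$$

The same quantity governs fixed counts asymptotically. For the next theorem, assume that $\theta^*$ is an interior mode with $I_0\succ0$, that $F$ is twice continuously differentiable near $(\theta^*,\dots,\theta^*)$ with differentiation under the expectations permitted, and that the M-step there selects the stationary point near $\theta^*$.

**Theorem 3.** *With fixed counts and any $m$, the matrix rate is $DM=I-I_0G_1^{-1}$, where*

$$
G_m=I_m,\qquad G_j^{-1}=\{I-(I-G_{j+1}^{-1}I_j)^{K_j}\}I_j^{-1}.
$$

*Moreover, $H/2\preceq G_1\preceq H$, and hence*

$$
\frac{\kappa^*}2\le\frac1{1-\rho(DM)}\le\kappa^*.\tag{2.5}
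$$

*Neither constant can be improved uniformly in the model, the counts and $m$.*

**Proof.** Take $\theta^*=0$. Since $\nabla h_j$ vanishes whenever $\theta=\phi_j$, its linearization is $(I_j-I_{j-1})(\theta-\phi_j)$. The linearized M-step therefore solves $I_m\theta=\sum_j(I_j-I_{j-1})\phi_j$.

Put $b=\sum_{i<j}(I_i-I_{i-1})\phi_i$. We claim that a linearized cycle of level $j$ is

$$
\theta\mapsto\theta+G_j^{-1}(b-I_{j-1}\theta).
$$

This is immediate for $j=m$. If it holds at level $j+1$, then the inner cycles have fixed point $\theta+I_j^{-1}(b-I_{j-1}\theta)$, and each multiplies the displacement from that point by $I-G_{j+1}^{-1}I_j$. This gives the claim at level $j$. The case $j=1$ gives $DM$, in the row-vector convention of (2.1).

The recursion can be written

$$
G_j=I_j^{1/2}f_{K_j}\big(I_j^{-1/2}G_{j+1}I_j^{-1/2}\big)I_j^{1/2},\qquad f_K(x)=\frac1{1-(1-1/x)^K}.
$$

Since $f_K\ge1$ on $[1,\infty)$, induction shows that $G_j\succeq I_j$. With $y=1-1/x$,

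$$
f_K(x)-\frac xK=\frac1K\sum_{k=1}^{K-1}\frac{1-y^k}{1-y^K},
$$

and the $k$th summand lies in $[k/K,1]$. Therefore

$$
\tfrac12(1-K_j^{-1})I_j\preceq G_j-K_j^{-1}G_{j+1}\preceq(1-K_j^{-1})I_j.
$$

Divide by $N_j$ and sum over $j<m$. Since $H=I_m/N_m+\sum_{j<m}(N_j^{-1}-N_{j+1}^{-1})I_j$, we obtain $H/2\preceq G_1\preceq H$. Now (2.5) follows from $\{1-\rho(DM)\}^{-1}=\rho(I_0^{-1}G_1)$.

The upper bound is attained when every $K_j=1$. For the lower bound, note that Gaussian location models realize any increasing chain of information matrices. Take $d=1$, $I_0=1$, $I_j=2^{j-1}$ and $K_j=2$, so that $H=(m+1)/2$. The ratios $x_j=G_j/I_j$ satisfy $x_m=1$ and

$$
x_j=x_{j+1}+\frac14+\frac1{4(4x_{j+1}-1)}.
$$

Hence $G_1\sim m/4$ as $m\to\infty$. ∎

Recursions of this kind are familiar for nested linear solvers (Lanzkron, Rose and Szyld (1991)). Although $\kappa^*$ is nonincreasing in every count, the exact rate need not be, so van Dyk's Theorem 4 does not extend verbatim to three levels. Take

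$$
K_1=2,\qquad I_1=I,\qquad I_2=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad I_3=\begin{pmatrix}6&2\\2&2\end{pmatrix}.
$$

Then $G_2^{-1}=I_2^{-1}-s\mathbf 1\mathbf 1^\top$ with $s=\frac14(\frac34)^{K_2-1}$. For $v=(1,-2)^\top$ we get $v^\top G_1^{-1}v=5-(\frac12-s)^2-s^2$, which decreases strictly with $K_2$. Let $I_0$ be $\epsilon$ times the value of $G_1$ at $K_2=1$, with $\epsilon$ small. Then $1-\rho(DM)=\min_w w^\top G_1^{-1}w/w^\top I_0^{-1}w$ equals $\epsilon$ for $K_2=1$, and is smaller for every $K_2\ge2$.

Our main global result needs neither smoothness nor an interior mode.

**Condition B.** The set $\Theta$ is convex and contains a maximizer $\theta^*$ of $\ell$. The data consist of $n$ independent units, augmented unit by unit, and

$$
\ell(\theta\mid Y_m)=\pi(\theta)+\sum_{u=1}^n\log f_u(Y_{mu},\theta),
$$

where $\pi$ is finite and concave, and each $f_u(y,\cdot)$ is nonnegative and concave. At the points visited by the algorithm, $f_u(y,\theta)>0$ unless $f_u(y,\cdot)\equiv0$.

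The leading example is a *finite mixture*. Here $\theta$ is a vector of weights with a flat prior. Each unit draws a component, passes through $m-1$ finite latent stages with known transition probabilities, and produces an observation with known density. The augmentation $Y_j$ reveals the last $j$ of these $m$ latent variables. We take $\theta^{(0)}>0$ and discard components that give zero density to every observation, so that all weights remain positive.

Define

$$
\Delta_j(\theta)=h_j(\theta\mid\theta^*,\dots,\theta^*),\qquad W(\theta)=\sum_{j=1}^m\frac{\Delta_j(\theta)}{N_j}.
$$

In a finite mixture every maximizer is a fixed point of EM, so the expected component counts at $\theta^*$ are $n\theta^*$. Consequently

$$
\delta(\theta)+\sum_j\Delta_j(\theta)=n\,\mathrm{KL}(\theta^*\|\theta),\qquad \mathrm{KL}(\theta^*\|\theta)=\sum_i\theta_i^*\log(\theta_i^*/\theta_i).\tag{2.6}
$$

**Theorem 4.** *Suppose the counts are geometric, Condition B holds, and $W(\theta^{(0)})<\infty$.*

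(a) *We have $\sum_{t\ge1}\mathrm E\,\delta(\theta^{(t)})\le W(\theta^{(0)})$. In particular, for every $t\ge1$,*

$$
\mathrm E\,\delta(\theta^{(t)})\le\frac1t\sum_{j=1}^m\frac{\Delta_j(\theta^{(0)})}{N_j}.
$$

(b) *If $V=\delta+W$ satisfies $V\le\kappa\delta$ at all points the algorithm can visit, then*

$$
\mathrm EV(\theta^{(t)})\le(1-1/\kappa)^tV(\theta^{(0)}).
$$

(c) *In a finite mixture, $\theta^{(t)}$ converges almost surely to a maximizer of $\ell$.*

*The bound on the sum in* (a) *and the factor in* (b) *are sharp for every $m$ and all $N_j$.*

**Proof.** Let $\theta^+$ maximize $F(\cdot\mid\phi)$. We first show that

$$
\delta(\theta^+)+\sum_j\Delta_j(\theta^+)\le\sum_j\Delta_j(\phi_j).\tag{2.7}
$$

This is the argument of Csiszár and Tusnády (1984), applied to $q_\phi$. Let $q_u$ and $q_u^*$ be the distributions of unit $u$ under the anchors $\phi$ and $(\theta^*,\dots,\theta^*)$, and put $\varrho_u=f_u(\cdot,\theta^*)/f_u(\cdot,\theta^+)$. Comparing $\theta^+$ with $(1-a)\theta^++a\theta^*$ and using concavity gives

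$$
a\{\pi(\theta^*)-\pi(\theta^+)\}+\sum_u\int q_u\log\{1+a(\varrho_u-1)\}\le0.
$$

Divide by $a$ and let $a\downarrow0$. By monotone convergence,

$$
\pi(\theta^*)-\pi(\theta^+)+\sum_u\Big(\int q_u\varrho_u-1\Big)\le0.
$$

Since $\int q_u^*\log(q_u\varrho_u/q_u^*)\le\int q_u\varrho_u-1$, it follows that

$$
\pi(\theta^*)-\pi(\theta^+)+\sum_u\int q_u^*\log\varrho_u\le\sum_u\int q_u^*\log(q_u^*/q_u).
$$

By the chain rule for Kullback–Leibler divergence, this is (2.7).

Within an iteration, put $U_r=\sum_j\Delta_j(\phi_j^r)/N_j$. Anchor $j$ is reset with probability $N_j/N_m$, so (2.7) gives

$$
\mathrm E_t(U_{r+1}\mid S_1,\dots,S_{r-1})-U_r=\frac1{N_m}\sum_j\{\Delta_j(\theta_r)-\Delta_j(\phi_j^r)\}\le-\frac{\delta(\theta_r)}{N_m}.
$$

Thus $U_r+N_m^{-1}\sum_{s<r}\delta(\theta_s)$ is a nonnegative supermartingale. We have $U_1=W(\theta^{(t)})$ and $U_{\tau+1}=W(\theta^{(t+1)})$. Stopping at $\tau+1$ and applying (2.2) with $j=m$ yields

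$$
\mathrm E_t\{W(\theta^{(t+1)})+\delta(\theta^{(t+1)})\}\le W(\theta^{(t)}).\tag{2.8}
$$

Summing (2.8), and recalling that $\delta(\theta^{(t)})$ is nonincreasing, proves (a). Part (b) follows from (2.8) and $W\le(1-1/\kappa)V$.

For (c), write $W_{\theta^*}$ to show the dependence on the maximizer. By (2.8), $W_{\theta^*}(\theta^{(t)})$ converges almost surely for each fixed $\theta^*$. The logarithm is strictly concave, so all maximizers give each observation the same density. Hence each $q_u^*$ is affine in $\theta^*$ on the convex set of maximizers. So is $W_{\theta^*}(\theta)$, apart from a term free of $\theta$. Using finitely many maximizers that affinely span this set, we conclude that almost surely $W_{\theta^*}(\theta^{(t)})$ converges for all maximizers at once.

By (a), almost surely any limit point $\theta^\infty$ is a maximizer. By (2.6), $W_{\theta^\infty}(\theta^{(t)})\to0$ along a subsequence, and therefore along the whole sequence. Finally, $n\,\mathrm{KL}(\theta^\infty\|\theta^{(t)})\le N_m(\delta+W_{\theta^\infty})(\theta^{(t)})\to0$.

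Sharpness is proved in Section 4.2. ∎

## 3. Implementation: Choosing the Counts

### 3.1. Choosing the distribution of $K$

Theorem 3 suggests that fixed counts are as good as geometric ones. We now show that this is false globally.

Consider a finite mixture with $m=2$, and call the values of the intermediate latent variable *sites*. Component $i$ sends a unit to site $s$ with probability $B_{si}$. An observation of type $u$ has relative frequency $y_u$, and has density $A_{us}$ given site $s$. Any nonnegative array $A$ is possible, since we may rescale it and add an outcome that is not observed. Then $\ell(\theta)=n\sum_uy_u\log(AB\theta)_u$. An iteration computes

$$
x=B\theta^{(t)},\qquad g_s=\sum_u\frac{y_uA_{us}}{(Ax)_u},
$$

and then repeats $K$ times the cycle

$$
\theta_i\leftarrow\theta_i\sum_sB_{si}\,g_s\,\frac{x_s}{(B\theta)_s}.\tag{3.1}
$$

**Theorem 5.** *Let $m=2$, and let the counts in successive iterations be independent with a common distribution on $\{1,2,\dots\}$ having finite mean. There is a constant $C<\infty$ such that*

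$$
\mathrm E\,\delta(\theta^{(t)})\le\frac{C\,n\,\mathrm{KL}(\theta^*\|\theta^{(0)})}t\tag{3.2}
$$

*for all finite mixtures, all positive starting values and all $t\ge1$, if and only if the distribution is geometric. The case $K\equiv1$ counts as geometric.*

**Proof.** For geometric counts, Theorem 4 and (2.6) give $C=1$. Suppose the distribution is not geometric. We construct a mixture in which one component oscillates and thereby holds down the component that should grow.

*Step 1: two growth patterns.* For $0<\alpha<1$ and $\beta>0$, let $w_0=1$ and $w_{k+1}=\alpha w_k+\beta$. Put

$$
R(\alpha,\beta)=\mathrm E\log w_K,\qquad L(\alpha,\beta)=\mathrm E\sum_{k=0}^{K-1}\log w_k.
$$

Both vanish at $\beta=1-\alpha$. Since $w_k=1+(\alpha+\beta-1)\sum_{l<k}\alpha^l$, their derivatives there are

$$
\frac{\partial R}{\partial\beta}=\sum_{l\ge0}\alpha^l\Pr(K>l),\qquad\frac{\partial L}{\partial\beta}=\sum_{l\ge0}\alpha^l\sum_{k>l}\Pr(K>k).
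$$

If the ratio of the second derivative to the first were a constant $c$, we would have $\sum_{k>l}\Pr(K>k)=c\Pr(K>l)$ for all $l$. Differencing would give $\Pr(K>l+1)=\{c/(1+c)\}\Pr(K>l)$, making $K$ geometric. So the ratio is larger at some $\alpha_0$ than at some $\alpha_1$.

Choose $\beta_0,\beta_1$ so that $R(\alpha_0,\beta_0)=-R(\alpha_1,\beta_1)$ is positive and small. Then

$$
R(\alpha_0,\beta_0)+R(\alpha_1,\beta_1)=0,\qquad\lambda:=\frac{L(\alpha_0,\beta_0)+L(\alpha_1,\beta_1)}{2\,\mathrm EK}>0.\tag{3.3}
$$

Extend $(\alpha_t,\beta_t)$ to all $t\ge0$ with period two. Constants implied by $O(\cdot)$ below depend only on these choices.

*Step 2: the model.* Fix $\epsilon>0$, let $T$ be large, and put $\eta=1/\lceil e^{\epsilon T}\rceil$. There are three components $a,b,c$, which feed four sites:

$$
x_1=(1-\eta^3)\theta_a,\quad x_2=\eta^3\theta_a+\tfrac12\theta_b,\quad x_3=(\tfrac12-\eta)\theta_b,\quad x_4=\eta\theta_b+\theta_c.
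$$

There are also $T+1$ "clock" components with weights $\eta\omega_0,\dots,\eta\omega_T$, each having a site of its own. The $n=\eta^{-2}$ observations are of four types, with relative frequencies $1-\eta-2\eta^2,\ \eta,\ \eta^2,\ \eta^2$ and respective likelihoods

$$
x_1+e^\lambda x_4,\qquad\sum_l\eta^{-2l}\omega_l,\qquad x_2+\eta^2\sum_l\frac{\omega_l}{2\alpha_l},\qquad x_3+\eta^2\sum_l\frac{\omega_l}{2\beta_l}.
$$

Start from $\omega_l=\eta^{l^2}$, $\theta_b=\eta^5$ and $\theta_c=\eta^9$, with the remaining weight on $a$.

*Step 3: the clock.* Whatever the count, an iteration leaves $1\le\sum_l\omega_l\le1+2\eta$. It multiplies $\omega_l$ by $\eta^{-2l}/Z+O(\eta)$, where $Z=\sum_l\eta^{-2l}\omega_l$. We claim that at each time $t\le T$,

$$
\omega_t=1+O(\eta),\qquad\sum_{l\ne t}\omega_l=O(\eta).\tag{3.4}
$$

Take as induction hypothesis that $\omega_t\ge1/2$ and that, for $l,l'\ge t$, the ratio $\omega_l/\omega_{l'}$ is within a factor $(1+\eta)^t\le2$ of $\eta^{(l-t)^2-(l'-t)^2}$. This and (3.4) hold at $t=0$.

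For $t<T$, the hypothesis implies that $Z$ has exact order $\eta^{-2t-1}$. The multiplier of $\omega_l$ is therefore $O(\eta)$ for $l\le t$, and $\eta^{-2l}Z^{-1}\{1+O(\eta^2)\}$ for $l>t$. The second fact gives the statement about ratios at time $t+1$. Together with the first fact and the bounds on $\sum_l\omega_l$, it gives (3.4) at time $t+1$ and completes the induction.

*Step 4: one iteration.* Suppose that at a time $t<T$,

$$
\eta^6\le\theta_b\le\eta^4,\qquad\theta_c\le\eta^8.\tag{3.5}
$$

By (3.4), $(g_1,g_2,g_3,g_4)=(1,2\alpha_t,2\beta_t,e^\lambda)+O(\eta)$. After every cycle, $\theta_a\ge g_1x_1=1-O(\eta)$.

Let $\tilde w_k$ be the factor by which $\theta_b$ has changed after $k$ cycles, and let $x_{s,k}$ be the corresponding weight of site $s$. Site 4 contributes at most $g_4x_4/\theta_b=O(\eta)$ to $\tilde w_{k+1}$, so (3.1) gives

$$
\tilde w_{k+1}=\tfrac12g_2\,\frac{x_2}{x_{2,k}}\,\tilde w_k+(\tfrac12-\eta)g_3+O(\eta).
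$$

Since $x_2/x_{2,k}\le1+O(\eta)$ and $\alpha_t<1$, the $\tilde w_k$ are bounded uniformly in $k$. This in turn gives $x_2/x_{2,k}=1+O(\eta)$. Hence $\tilde w_k=w_k+O(\eta)$ uniformly in $k$, where $w_k$ is the pattern for $(\alpha_t,\beta_t)$, which is bounded away from zero.

Cycle $k+1$ multiplies $\theta_c$ by $g_4x_4/x_{4,k}\le g_4(1+\eta)/\tilde w_k$. An iteration with count $K$ thus changes $\log\theta_b$ by

$$
\log w_K+O(\eta),
$$

and changes $\log\theta_c$ by at most

$$
K\lambda-\sum_{k=0}^{K-1}\log w_k+O(K\eta).
$$

*Step 5: conclusion.* The leading terms in these two expressions are integrable and independent across iterations. Their distributions have period two, and by (3.3) their means sum to zero over a period. By the strong law of large numbers, with probability tending to one as $T\to\infty$, all their partial sums up to time $T$ are at most $\epsilon T/2$ in absolute value, and the total count is at most $2T\,\mathrm EK$. Since $\log(1/\eta)\ge\epsilon T$ and $T\eta\to0$, induction shows that (3.5) holds through time $T$ on this event.

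At such a $\theta^{(T)}$, transferring the weight of $a$ to $c$ raises $\ell$ by $n\{\lambda+O(\eta)\}$. Therefore $\mathrm E\,\delta(\theta^{(T)})\ge n\lambda/2$ for large $T$.

On the other hand, any maximizer is a fixed point of EM, so it gives the clock a total weight of at most $2\eta$. For large $T$ it follows that

$$
\mathrm{KL}(\theta^*\|\theta^{(0)})\le\{9+2\eta(T^2+1)\}\log(1/\eta)\le10\epsilon T.
$$

Thus (3.2) requires $C\ge\lambda/(20\epsilon)$, and $\epsilon$ was arbitrary. ∎

For moderately large fixed counts, convergence to a maximizer can fail altogether.

**Theorem 6.** *Let $m=2$. For every fixed $K\ge7$ there is a finite mixture with strictly concave $\ell$, and a nonempty open set of positive starting values, from which nested EM converges to a vertex of the simplex that does not maximize $\ell$.*

**Proof.** Put $P(z)=\{1-(1-z)^K\}/z$ and expand

$$
\frac1{(1-z)P(z)}=\sum_{l\ge0}\gamma_lz^l.
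$$

This rational function has no pole in $[0,1)$. It has one at $1-e^{2\pi\mathrm i/K}$, whose modulus $2\sin(\pi/K)$ is less than one. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $z=r$ (Flajolet and Sedgewick (2009, Theorem IV.6)). Hence $\gamma_{d-1}<0$ for some $d\ge1$.

For $\lambda_1,\dots,\lambda_d$, define $v_1,\dots,v_d$ by

$$
\sum_iv_iz^{i-1}\equiv P(z)\sum_i\lambda_iz^{i-1}\pmod{z^d}.\tag{3.6}
$$

This linear map is invertible, because $P(0)=K$. The choice $\lambda_i=-\gamma_{i-1}$ gives $\lambda_d>0$ and $v_i=-1$ for all $i$. By a small perturbation we may arrange that

$$
0>v_1>\dots>v_d,\qquad\lambda_d>0.
$$

Set $\lambda_0=0$, and index the components, the sites and $d+1$ observations by $0,\dots,d$. Let $B_{ii}=1-\eta$ and $B_{i+1,i}=\eta$ for $i<d$, let $B_{dd}=1$, and let $A_{us}=e^{\lambda_s}+\eta1\{u=s\}$. Both matrices are nonsingular, so $\ell$ is strictly concave. Consider

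$$
\Omega=\{\theta>0:\theta_i<\eta^2\theta_{i-1},\ i=1,\dots,d\}.
$$

As $\eta\to0$, uniformly over $\theta^{(t)}\in\Omega$, we have $g_s\to e^{\lambda_s}$. Also, the share $\sigma_s$ of component $s$ in the weight of site $s\ge1$ is at most $\eta$.

Let $w_{k,i}$ be the factor by which $\theta_i$ has changed after $k$ cycles. The weight of site $s\ge1$ has then changed by the factor $(1-\sigma_s)w_{k,s-1}+\sigma_sw_{k,s}$, and that of site 0 by $w_{k,0}$. By (3.1) and induction on $k\le K$, the $w_{k,i}$ converge uniformly on $\Omega$ to the solution of

$$
w_{0,i}=w_{k,0}=1,\qquad\log w_{k+1,i}=\log w_{k,i}-\log w_{k,i-1}+\lambda_i.
$$

In terms of the polynomial $\sum_{i\ge1}z^{i-1}\log w_{k,i}$, each step multiplies by $1-z$ and adds $\sum_i\lambda_iz^{i-1}$, modulo $z^d$. By (3.6), the limit of $\log w_{K,i}$ is $v_i$.

For small $\eta$, an iteration from $\Omega$ therefore multiplies every ratio $\theta_i/\theta_{i-1}$ by at most a constant less than one. The iterates stay in $\Omega$ and converge to the vertex $e_0$. However, $\ell(e_d)-\ell(e_0)\to(d+1)\lambda_d>0$ as $\eta\to0$. ∎

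This does not conflict with van Dyk (2000, Theorem 2), whose conditions keep the limit points in the interior. By Theorem 4(c), geometric counts with the same mean converge to the maximizer in this model from every positive start.

### 3.2. Choosing the mean counts

Let an E-step of level $j$ cost $c_j>0$, with the cost of the M-step included in $c_m$. An iteration then has expected cost $\sum_jc_jN_j$. In Theorem 2(b),

$$
\kappa\le\sum_j\frac{\kappa_j}{N_j},\qquad\kappa_1=1+\rho(\Lambda^{-1}J_1),\qquad\kappa_j=\rho(\Lambda^{-1}J_j)\quad(j\ge2).
$$

The long-run expected cost of reducing the bound by a factor $e$ is thus at most $(\sum_jc_jN_j)(\sum_j\kappa_j/N_j)$. By the Cauchy–Schwarz inequality, this is minimized by

$$
N_j=\sqrt{\frac{\kappa_j/c_j}{\kappa_1/c_1}},
$$

provided these values are nondecreasing in $j$. The minimum is $(\sum_j\sqrt{c_j\kappa_j})^2$, compared with $(\sum_jc_j)(\sum_j\kappa_j)$ without nesting. The allocation has the same form as in multilevel Monte Carlo (Giles (2008)). Geometric counts can have any mean of at least one, so no rounding is needed.

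## 4. Examples

### 4.1. Hierarchical probit model

Let $\omega_i=X_i\psi_i+e_i$ for $i=1,\dots,n$, with independent $e_i\sim N(0,I)$ and $\psi_i\sim N(\theta,\Sigma)$, and suppose only the signs of the entries of $\omega_i$ are observed. This is the first example of van Dyk (2000), here with $\Sigma$ known and a flat prior. Let $Y_1$ add $\omega$ and let $Y_2$ add $\psi$. Both augmented loglikelihoods are quadratic, with information matrices

$$
I_1=\sum_iX_i^\top(I+X_i\Sigma X_i^\top)^{-1}X_i,\qquad I_2=n\Sigma^{-1}.
$$

Hence $\nabla^2h_2=I_2-I_1$ and $\nabla^2h_1=I_1+\nabla^2\ell$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $\ell$ is concave and $\nabla^2h_1\preceq I_1$. Condition A therefore holds on all of $\mathbb R^d$. With geometric counts, Theorem 2(a) applies from any starting value, with

$$
J=I_1+(I_2-I_1)/\bar K,
$$

whenever this matrix is nonsingular. A mean of $\bar K\ge\rho(I_1^{-1}I_2)$ gives $J\preceq2I_1$ when $I_1\succ0$. The bound is then within a factor of two of the bound for EM with the random effects integrated out.

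### 4.2. A model attaining the bounds

Consider one unit and nested events $D_0\supset D_1\supset\dots\supset D_m$ with probabilities $1-a_j\theta$, where $0<a_0<\dots<a_m=1$ and $0\le\theta\le1$. We observe that $D_0$ occurs, and $Y_j$ records which of $D_0,\dots,D_j$ occur. Condition B holds for $0<\theta^{(0)}<1$, with $\theta^*=0$ and

$$
\delta(\theta)=-\log(1-a_0\theta),\qquad\Delta_j(\theta)=\log\frac{1-a_{j-1}\theta}{1-a_j\theta}.
$$

The M-step is

$$
1-\theta^+=\prod_{j=1}^m\frac{1-a_j\phi_j}{1-a_{j-1}\phi_j},
$$

so (2.7) holds with equality. All iterates lie in $(0,\theta^{(0)}]$. The supermartingale in the proof of Theorem 4 is therefore a martingale with bounded increments, and since $\mathrm E\tau<\infty$, (2.8) is an equality. As $W(\theta^{(t)})\to0$ boundedly,

$$
\sum_{t\ge1}\mathrm E\,\delta(\theta^{(t)})=\sum_{j=1}^m\frac{\Delta_j(\theta^{(0)})}{N_j}.
$$

Furthermore, $V/\delta$ tends to $\kappa_0=1+\sum_j(a_j-a_{j-1})/(a_0N_j)$ as $\theta\to0$. For small $\theta^{(0)}$, the constant $\kappa$ in Theorem 4(b) can be taken arbitrarily close to $\kappa_0$. By equality in (2.8), $\mathrm EV(\theta^{(t+1)})/\mathrm EV(\theta^{(t)})$ is then arbitrarily close to $1-1/\kappa_0$ for all $t$. This proves both sharpness claims.

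## 5. Discussion

Near a nondegenerate interior mode, fixed and geometric counts are governed by the same effective information (2.4). Away from such a mode they can behave very differently. With geometric counts, the division of missing information by $N_j$ holds from the first iteration under Condition A or B. With fixed counts, even a strictly concave loglikelihood need not be maximized. For two levels, the remedy is to toss a coin after each cycle, and to recompute the expensive E-step with probability $1/\bar K$.

Our theory, like van Dyk's, assumes exact E-steps, so Monte Carlo error is not covered. Theorem 5 concerns counts drawn independently of the iterates and says nothing about adaptive stopping rules. Finally, fixed counts $2\le K\le6$ violate (3.2), but we do not know whether they always converge to a maximizer in a finite mixture.

## References

Aubin-Frankowski, P.-C., Korba, A. and Léger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *Adv. Neural Inf. Process. Syst.* **35**.

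Caprio, R. and Johansen, A. M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1**, 205-237.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Durante, D., Canale, A. and Rigon, T. (2019). A nested expectation–maximization algorithm for latent class models with covariates. *Statist. Probab. Lett.* **146**, 97-103.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics.* Cambridge University Press.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607-617.

Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A. and Scutari, G. (2022). Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

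Kovalev, D., Horváth, S. and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *Proc. Algorithmic Learning Theory.* arXiv:1901.08689.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS.* arXiv:2011.01170.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* **159**, 201-235.

Lanzkron, P. J., Rose, D. J. and Szyld, D. B. (1991). Convergence of nested classical iterative methods for linear systems. *Numer. Math.* **58**, 685-702.

Lei, L. and Jordan, M. I. (2017). Less than a single pass: stochastically controlled stochastic gradient. *Proc. AISTATS.*

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* **25**, 829-855.

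Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models* (Edited by M. I. Jordan), 355-368. Kluwer, Dordrecht.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335-343.

van Dyk, D. A. (2000). Nesting EM algorithms for computational efficiency. *Statist. Sinica* **10**, 203-225.

Wang, G. and Qi, J. (2010). Acceleration of the direct reconstruction of linear parametric images using nested algorithms. *Phys. Med. Biol.* **55**, 1505-1517.
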